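# HOW FAR THE INFORMATION BOUND FOR A MIXING DISTRIBUTION CAN BE RAISED

Claude

*Autonomous unpublished manuscript*

A latent variable in the unit interval, with distribution function $G$ and density $g$, is observed through a known Markov kernel. The information bound for estimating $G$ in supremum norm is $n^{-1/2}$ times the expected supremum of a Gaussian process. Assuming that this expectation is bounded over the class of densities considered, we determine how large the minimax risk can be. The worst order over kernels is $n^{-1/2}$ under a uniform bound on $g$. It is $(\log n/n)^{1/2}$ under an $L^p$ bound, $1<p<\infty$, or an entropy bound, $n^{-\gamma/(2\gamma+1)}$ under an $L(\log\log L)^\gamma$ bound, and a constant when $g$ is unrestricted. If every $G(t)$ is estimated efficiently by a sample mean, the worst order under an $L^p$ bound is $\{\log n/(n\log\log n)\}^{1/2}$. The extreme case occurs when the binary digits of the latent variable are erased independently with probability $\varepsilon\in(0,1/2)$. The Gaussian process is then continuous, with expected supremum bounded over all densities, yet the minimax risk is $1/2$ for every $n$.

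*AMS subject classifications.* 62G05, 62G20, 62C20.

*Key words and phrases.* Asymptotic minimax bounds, Gaussian process, missing data, mixing distribution, population recovery.

**1. Introduction.** The large-sample difficulty of estimating a distribution function is customarily described by a Gaussian process. For direct observations this is the Brownian bridge (Beran, 1977; Millar, 1979). Begun, Hall, Huang and Wellner (1983), hereafter BHHW, identified the process for the nonparametric component $G$ of a semiparametric model with a boundedly invertible information operator. They pointed to mixtures as models in which the inverse was unknown and $G$ is of interest in itself. Invertibility was later removed from the lower bounds (van der Vaart, 1991; van der Vaart and Wellner, 1996, Section 3.11). We ask whether these bounds have the right order.

For a real parameter much is known. Information bounds can be unattainable in general (Ritov and Bickel, 1990; Robins and Ritov, 1997). For a linear functional on a convex model, however, one-dimensional submodels determine the minimax risk up to constants (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). This covers each value $G(t)$ of a mixing distribution.

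For parameters in a normed space, the nearest work concerns means. Lugosi and Mendelson (2019) give an upper bound in terms of a Rademacher average, and Depersin and Lecué (2022) a lower bound in terms of the Gaussian average. Bartl and Mendelson (2025) reach the Gaussian order under assumptions that include approximate knowledge of the covariance. The closest negative results that we know are those of Cohen and Kontorovich (2023) and Cohen, Kontorovich and Weiss (2024), where rare events obstruct the estimation of infinitely many Bernoulli means. One might expect monotonicity to protect a distribution function against such effects.

We show that it does so only in part, and we find the exact extent. Among all kernels whose Gaussian bound is uniformly finite on the indicated class, the worst order of the minimax risk is as follows.

| Bounded quantity | Worst order |
|---|---|
| $\sup g$ | $n^{-1/2}$ |
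| $\int g^p$, with each $G(t)$ estimated efficiently by a sample mean | $\{\log n/(n\log\log n)\}^{1/2}$ |
| $\int g^p$, or $\int g\log^\gamma(e+g)$ | $(\log n/n)^{1/2}$ |
| $\int g\{\log\log(e^e+g)\}^\gamma$ | $n^{-\gamma/(2\gamma+1)}$ |
| none | $1$ |

Here $1<p<\infty$ and $\gamma>0$. The first line follows by standard chaining and is included for comparison. The main results are the lower bounds in the other lines. Each uses one kernel for all $n$, and each also excludes estimators that are root-$n$ consistent at every fixed density of the class.

Section 3 states the lower bounds and Section 4 the upper bounds. The latter are proved in Section 5. The lower bounds come from the following examples, treated in Section 6.

EXAMPLE 1. *Erased digits.* Each binary digit of the latent variable is replaced by a blank with probability $\varepsilon$, independently of everything else. For finite strings this is the population recovery model of Dvir, Rao, Wigderson and Yehudayoff (2012); see also Polyanskiy, Suresh and Wu (2017). Those papers estimate the probabilities of individual strings.

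EXAMPLE 2. *Rarely reported digits.* The latent variable is seen exactly unless it lies in one of a sequence of very short intervals. In that case the interval is reported, occasionally with partly erased digits.

EXAMPLE 3. *False alarms.* Short intervals are merged with their neighbours. A latent value in a short interval occasionally raises an alarm, and false alarms also occur.

The key point is that the Gaussian bound at $g$ may use knowledge of where $g$ is concentrated, which the sample need not supply. In Example 1 we exploit this by adapting the influence functions to $g$ at every node of the dyadic tree.

**2. Preliminaries; the Gaussian bound.** Let $M$ be a Markov kernel from $[0,1)$ to a standard Borel space. Let $\phi$ have density $g$, and let $X$ given $\phi$ have law $M(\cdot\mid\phi)$. We observe $n$ independent copies of $X$. Their common law $P_g$ is dominated by $P_1$. This is Example 2 of BHHW with the real parameter known, except that the laws $M(\cdot\mid\phi)$ need not themselves have densities.

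Kernels preserve Hellinger differentiability (Le Cam and Yang, 1988). After division by the root densities, the score operator of BHHW and its adjoint are

$$A\beta=E_g[\beta(\phi)\mid X],\qquad A^*\psi=E[\psi(X)\mid\phi].$$

Their Assumption I is that $A^*A$ has a bounded inverse.

DEFINITION 2.1. A function $\psi\in L^2(P_g)$ is *unbiased* for a set $I$ at $g$ if $A^*\psi=1_I$ almost everywhere $G$.

Suppose that $\psi_t$ is unbiased for $[0,t]$ at $g$. Its projection $\tilde\psi_t$ on the closure of the mean-zero scores is the efficient influence function for $G(t)$ (van der Vaart, 1991). The function $G(t)+\tilde\psi_t$ is again unbiased, because its difference from $\psi_t$ is orthogonal to the range of $A$.

Let $\mathbb Z_g$ be the centered Gaussian process with covariance $P_g\tilde\psi_s\tilde\psi_t$. Under Assumption I this is the covariance (4.3) of BHHW. With $\|\cdot\|$ the supremum norm, put $w(g)=E\|\mathbb Z_g\|$, understood as a supremum over finite sets of $t$. Put $w(g)=\infty$ if some $\psi_t$ fails to exist. For a class $\mathscr G$ of densities define

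$$W=\sup_{g\in\mathscr G}w(g),\qquad R_n=\inf_{\hat G_n}\sup_{g\in\mathscr G}E_g\|\hat G_n-G\|. \tag{2.1}$$

Estimators may be randomized and need not be distribution functions.

LEMMA 2.1. *Let $\mathbb Y$ be the isonormal process on $L^2(P_g)$. Suppose that each $\psi_t$ is unbiased for $[0,t]$ up to an additive constant, and that $Y(t)=\mathbb Y(\psi_t)$ has continuous paths. Then $\mathbb Z_g$ has continuous paths and $w(g)\le E\|Y\|$.*

PROOF. The conditional expectation of $Y$ in $C[0,1]$, given the restriction of $\mathbb Y$ to the mean-zero scores, is a version of $\mathbb Z_g$. Apply Jensen's inequality. □

Fix $b>1$. We consider the class $\mathscr G_{\rm all}$ of all densities and the convex classes

$$\mathscr G_\infty=\{g:g\le b\},\qquad \mathscr G_\Psi=\Big\{g:\int\Phi(g)\le b\Big\},\quad \Phi(u)=u\Psi(u).$$

Throughout, $\Psi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded, $\Psi(1)=1$, $\Phi$ is convex, and $\Psi(2u)\le K\Psi(u)$ for some $K$ and all $u$. After normalization, $u^{p-1}$, $\log^\gamma(e+u)$ and $\{\log\log(e^e+u)\}^\gamma$ all qualify. Constants $c,C$ may depend on $b$ and $\Psi$, and $n\ge3$ in all rate formulas.

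Each class contains the uniform density, for which $\operatorname{Var}\mathbb Z_1(1/2)\ge1/4$. Hence $W\ge1/3$. When $W<\infty$, the local asymptotic minimax theorem gives

$$\liminf_{n\to\infty}n^{1/2}R_n\ge W. \tag{2.2}$$

Indeed, it applies to finitely many values of $G$ at $g'=(1-\eta)g+\eta$, where all bounded score directions are available. A function unbiased at $g'$ is unbiased at $g$, and $\operatorname{Var}_{g'}\ge(1-\eta)\operatorname{Var}_g$. Thus $w(g')\ge(1-\eta)^{1/2}w(g)$, and (2.2) follows as $\eta\to0$.

The kernels in our lower bounds satisfy the following condition.

ASSUMPTION W. $W<\infty$, and $\mathbb Z_g$ has continuous paths for every $g\in\mathscr G$.

DEFINITION 2.2. The kernel is *saturated* on $\mathscr G$ if a single family $\{\psi_t\}$ satisfies $\tilde\psi_t=\psi_t-G(t)$ at every positive $g\in\mathscr G$.

For a saturated kernel, sample means estimate any finitely many values of $G$ efficiently at all such $g$.

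**3. Main results: lower bounds.** We prove minimax statements and statements about a fixed density together.

DEFINITION 3.1. A sequence $r_n$ is a *barrier* for $(M,\mathscr G)$ if both of the following hold.

(i) $\liminf R_n/r_n>0$.

(ii) For every sequence of estimators and every positive sequence $\eta_n\to0$, there is a fixed $g\in\mathscr G$, with $g\ge1/2$, such that

$$\limsup_{n\to\infty}P_g\{\|\hat G_n-G\|\ge\eta_nr_n\}\ge1/7. \tag{3.1}$$

THEOREM 3.1. *In Example 1, let $0<\varepsilon<1/2$ and $\mathscr G=\mathscr G_{\rm all}$. Then Assumption W holds, and each $G(t)$ has an unbiased estimator with variance at most $\{(1-2\varepsilon)n\}^{-1}$ for all $g$. Nevertheless $R_n=1/2$ for every $n$, and $r_n\equiv1$ is a barrier.*

For the classes $\mathscr G_\Psi$, define

$$r_n(\Psi)=\inf_{u\ge3}\Big\{\frac1{\Psi(u)}+\Big(\frac{\log n+\log\log u}{n}\Big)^{1/2}\Big\}. \tag{3.2}$$

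THEOREM 3.2. *Each of the following is a barrier on $\mathscr G_\Psi$ for some kernel that satisfies Assumption W on $\mathscr G_\Psi$:*

(i) *$(\log n/n)^{1/2}$;*

(ii) *$\{\log n/(n\log\log n)\}^{1/2}$, with the kernel saturated;*

(iii) *$r_n(\Psi)$, provided that $\Psi(u^2)\le K'\Psi(u)$ for some $K'$ and all $u\ge2$.*

REMARK 3.1. In each case $\eta_n$ can be chosen so that $n^{1/2}\eta_nr_n\to\infty$. Hence no estimator of $G$ is regular, in the sense of BHHW, at every positive density of the class. The theorems concern fixed classes and fixed densities. They make no claim about the iterated limit over $n^{-1/2}$-neighbourhoods in Theorem 4.2 of BHHW.

REMARK 3.2. Assumption I cannot hold uniformly in these examples, by Proposition 4.1(ii) below. On nonconvex classes even a uniform Assumption I does not ensure $R_n\to0$; see Example 4 in Section 6.

**4. Main results: upper bounds.** The next results limit how far (2.2) can be raised.

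THEOREM 4.1. *For every kernel, $R_n\le CW\,r_n(\Psi)$ on $\mathscr G_\Psi$.*

THEOREM 4.2. *If $\Psi(u)=u^{p-1}$ with $1<p<\infty$, and the kernel is saturated on $\mathscr G_\Psi$, then*

$$R_n\le CW\Big(\frac{\log n}{n\log\log n}\Big)^{1/2}.$$

PROPOSITION 4.1. (i) *For every kernel, $R_n\le CWn^{-1/2}$ on $\mathscr G_\infty$.*

(ii) *If $\mathscr G$ is $\mathscr G_\Psi$ or $\mathscr G_{\rm all}$, and $\|(A^*A)^{-1}\|\le\kappa$ at every positive $g\in\mathscr G$, then $R_n\le C(\kappa/n)^{1/2}$.*

COROLLARY 4.1. *Each order in the table of Section 1 bounds $R_n$ from above for all kernels with $W<\infty$, and from below for some such kernel. In the second line both statements refer to saturated kernels.*

PROOF. If $\Psi(u)\ge c\log^\gamma u$ for large $u$, the choice $\log u=n^{1/\gamma}$ shows that $r_n(\Psi)\asymp(\log n/n)^{1/2}$. If $\Psi(u)\asymp(\log\log u)^\gamma$ for large $u$, minimizing $y^{-\gamma}+(y/n)^{1/2}$ gives $r_n(\Psi)\asymp n^{-\gamma/(2\gamma+1)}$. Now combine (2.2) with the results above. □

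REMARK 4.1. The proof of Theorem 4.1 uses only a bound on the variances of $\mathbb Z_g(t)$. So in the last three lines of the table, a continuous Gaussian process with bounded expected supremum guarantees no better rate than its marginal variances already do.

**5. Proofs.** We use standard Gaussian inequalities (Ledoux and Talagrand, 1991) and two further facts.

The first is the minimax theorem (Strasser, 1985, Section 46). For a dominated model, a compact metrizable decision space and a bounded lower semicontinuous loss, the minimax risk is the supremum of the Bayes risks over finitely supported priors.

The second is the median device of Nemirovsky and Yudin (1983). If $k$ independent estimators each have mean squared error at most $s^2$, then Chebyshev's inequality and a union bound give

$$P\{\text{their median errs by more than }4ys\}\le2^k(16y^2)^{-k/2}=(2y)^{-k},\qquad y\ge1. \tag{5.1}$$

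A *cell* is a half-open dyadic interval. A sample is always divided into $k\le n$ blocks of size $\lfloor n/k\rfloor\ge n/(2k)$.

PROOF OF THEOREM 4.1. Fix $t$. Let $\pi$ be a finitely supported prior, let $h\in\mathscr G_\Psi$ be its mean, with distribution function $H$, and let $\psi=H(t)+\tilde\psi_t$ be computed at $h$. Every $g$ in the support of $\pi$ is at most a multiple of $h$, so $\psi$ is unbiased at $g$. Moreover,

$$\sum_g\pi(g)\operatorname{Var}_g\psi\le\operatorname{Var}_h\psi=\operatorname{Var}\mathbb Z_h(t)\le1.6\,W^2 .$$

By the minimax theorem, $N$ observations yield a $[0,1]$-valued estimator of $G(t)$ with mean squared error at most $2W^2/N$ on the whole class.

Fix $u\ge3$ and put

$$d=\lceil\log_2(nu)\rceil,\qquad k=\lceil\log_2(dn)\rceil,\qquad x=8W(k/n)^{1/2}.$$

We may assume $x<1$, so that $k\le n$. By (5.1) there are estimators $U(t)$, with $U(0)=0$ and $U(1)=1$, such that $P_g\{|U(t)-G(t)|>x\}\le2^{-k}$.

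We now branch and prune, as in population recovery. Start from $[0,1)$, and halve a cell $[s,t)$ of depth less than $d$ whenever $U(t)-U(s)>3x$. Let $\hat G_n$ interpolate $U$ linearly on the resulting partition.

At most $d/x$ cells of depth less than $d$ have $G$-mass above $x$. Except with probability $d2^{-k}/x\le n^{-1/2}$, the error of $U$ is at most $x$ at all their midpoints. On this event, induction shows that every cell produced has error at most $x$ at its endpoints, and that every cell halved has mass above $x$. A final cell either has mass at most $5x$, or has depth $d$ and hence mass at most $u2^{-d}+b/\Psi(u)$. Therefore

$$E_g\|\hat G_n-G\|\le6x+n^{-1}+b/\Psi(u)+n^{-1/2}.$$

Since $k\le C(\log n+\log\log u)$ and $W\ge1/3$, the theorem follows. □

PROOF OF THEOREM 4.2. We may take $n$ large. By Hölder's inequality there is a grid of $e^L$ points, with $L\asymp\log n$, between consecutive points of which every $G$ increases by at most $1/n$. At each grid point use the median of $k=\lceil16L/\log L\rceil$ block means of $\psi_t$, and interpolate.

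Fix $g$. The covariance of $\{\psi_t\}$ under $P_g$ is at most twice its covariance under $P_{(g+1)/2}$. Hence $\operatorname{Var}_g\psi_t\le4W^2$. By Sudakov's inequality, there is also a set of at most $\exp(CL^{1/2})$ centres in the grid such that every grid point $t$ has a centre $t'$ with

$$\operatorname{Var}_g(\psi_t-\psi_{t'})\le W^2L^{-1/2}.$$

Put $x=64W(k/n)^{1/2}$ and let $y\ge1$. A block mean of $\psi_{t'}$ errs by more than $yx$ with probability at most $2^{-8}y^{-2}$. For $\psi_t-\psi_{t'}$ this probability is at most $L^{-1/2}y^{-2}$. If the median at $t$ errs by more than $2yx$, one of these two events occurs in at least $k/4$ blocks. So the largest error on the grid exceeds $2yx$ with probability at most

$$y^{-k/2}\{\exp(CL^{1/2})2^{-k}+e^L2^kL^{-k/8}\}\le y^{-k/2}.$$

Integrate over $y$. □

PROOF OF PROPOSITION 4.1. (i) Compute $\tilde\psi_t$ at the uniform density, so that $P_g\tilde\psi_t=G(t)-t$. Let $D(s,t)$ be the $L^2(P_1)$ distance between $\tilde\psi_s$ and $\tilde\psi_t$. The majorizing measure theorem (Talagrand, 2014, Chapter 2) gives maps $\pi_0\equiv0,\pi_1,\ldots,\pi_m$ of the grid $\{j/n\}$ into itself such that $\pi_l$ has at most $2^{2^l}$ values, $\pi_m$ is the identity, $2^m\le C\log n$, and

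$$\max_t\sum_l2^{l/2}D(\pi_lt,\pi_{l-1}t)\le CW.$$

For large $n$, estimate each increment at level $l$ by a median of $2^{l+3}$ block means, and add the estimates. Since $P_g\le bP_1$, (5.1) shows that the largest error exceeds $CyWn^{-1/2}$ with probability at most

$$\sum_l2^{2^{l+1}}(2y)^{-2^{l+3}}\le y^{-8}.$$

Integrate over $y\ge1$. Interpolation adds at most $b/n$.

(ii) Apply the minimax theorem to the values of $G$ at the rationals; a running supremum extends the estimate to all $t$ without increasing its error. It suffices to treat a finitely supported prior. Let $\bar g$ be its mean and put $h=(\bar g+1)/2$.

Partition $[0,1)$ into intervals $I_j=[t_{j-1},t_j)$ of mass at most $1/n$ under every density in the prior. If the partition is fine enough, the density proportional to $h(1-1_{I_j}+\tau1_{I_j})$ lies in $\mathscr G$ for all $j$ and $0<\tau<1$. At this density take $\psi_j=A(A^*A)^{-1}1_{I_j}$. It is unbiased for $I_j$, and

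$$E_h\psi_j^21\{\phi\notin I_j\}+\tau E_h\psi_j^21\{\phi\in I_j\}\le\kappa\tau\int_{I_j}h .$$

Put $V=\sum_j\psi_j1\{\phi\in I_j\}$, so that $E_hV^2\le\kappa$. The sum $\sum_{j\le l}\psi_j$ differs from $V1\{\phi<t_l\}$ by at most $\sum_j|\psi_j|1\{\phi\notin I_j\}$, whose expectation tends to zero with $\tau$.

Estimate $G(t_l)$ by the sample mean of $\sum_{j\le l}\psi_j$. By symmetrization and Doob's inequality, the Bayes risk is at most $4(2\kappa/n)^{1/2}+1/n$ in the limit $\tau\to0$. □

**6. Examples, continued.** In Examples 1–3 we construct, for each large $n$ and each small amplitude $a>0$, a random perturbation of the uniform density. We call it a *spike*. It belongs to a generation $i(n)\to\infty$, and the following properties will hold.

(S1) Spikes of distinct generations $i_j$ and amplitudes $a_j$ can be inserted together. If $\sum_j(a_j+2^{-i_j})$ is small enough, the resulting density lies in $\mathscr G$ and is at least $1/2$.

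(S2) Whatever other spikes are held fixed, every estimator errs by at least $car_n$ with probability at least $1/7$, where the probability includes the choice of the spike.

LEMMA 6.1. *Under (S1) and (S2), $r_n$ is a barrier.*

PROOF. One spike of fixed small amplitude gives $R_n\ge cr_n$. Given $\eta_n\to0$, choose a subsequence $n_j$ so sparse that (S1) applies with $a_j=\eta_{n_j}/c$, and insert these spikes independently. For each $j$, the probability in (3.1) at $n_j$ has mean at least $1/7$ over the random density. By Fatou's lemma so does its upper limit. □

EXAMPLE 1. *Erased digits.* The main step is the following estimate. Its proof uses a form of the heavy path decomposition of Sleator and Tarjan (1983).

LEMMA 6.2. *Let $0<\varepsilon<1/2$. There are $\alpha\ge1$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For every density $g$ there are functions $\psi_t$ unbiased for $[0,t]$ at $g$, with $\psi_0=0$ and $\psi_1=1$, and an atomless measure $\Lambda$ of mass at most $C_\varepsilon$, such that*

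$$P_g(\psi_t-\psi_s)^2\le C_\varepsilon\Lambda([s,t))^{1/\alpha},\qquad s<t. \tag{6.1}$$

PROOF. Let $\phi_j$ be the $j$th digit and $E_j$ the indicator that it is erased. The variables $\xi_j=(E_j-\varepsilon)/(1-\varepsilon)$ have mean zero and variance $v=\varepsilon/(1-\varepsilon)<1$.

We attach a random weight $\omega(D)$ to every cell, starting with $\omega([0,1))=1$. At a cell $D$ of depth $j-1$, select a default digit $e(D)$. Let $D'$ be the corresponding half of $D$, let $D''$ be the other half, and put $\chi=1\{\phi_j\ne e(D)\}$. Define

$$\omega(D'')=\omega(D)\chi(1-\xi_j),\qquad\omega(D')=\omega(D)-\omega(D'').$$

The factor $\chi(1-\xi_j)=\chi(1-E_j)/(1-\varepsilon)$ is observable. Thus $\omega$ is a finitely additive set function determined by $X$, and $E[\omega(D)\mid\phi]=1_D(\phi)$.

Put $m(D)=E_g\omega(D)^2$ and $x(D)=E_g\omega(D)^2\chi$. Working down from the root, choose $e(D)$ so that $x(D)\le m(D)/2$. This is possible because the two choices give values of $x(D)$ that sum to $m(D)$. We have

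$$m(D')=m(D)-(1-v)x(D),\qquad m(D'')=(1+v)x(D). \tag{a}$$

Call the root and all the cells $D''$ *heads*. From a head $H$ follow the default halves $H=D_0\supset D_1\supset\cdots$. The *offspring* of $H$ are the heads $H_l=D_{l-1}\setminus D_l$, $l\ge1$. Give the root rank $0$, and give offspring rank one more than their parent. With $B=(1+v)/(1-v)$ and $\rho=(1+v)/2<1$, (a) yields

$$\sum_lm(H_l)\le Bm(H),\qquad m(H_l)\le\rho\,m(H). \tag{b}$$

Choose $\alpha\ge1$ with $B\rho^{\alpha-1}\le1/4$. Then, by induction,

$$\sum_{H\text{ of rank }r}m(H)^\alpha\le4^{-r}. \tag{c}$$

Next fix $H$ and condition on $\phi$. Let $l_1<l_2<\cdots$ be the steps along $D_0,D_1,\ldots$ at which the digit of $\phi$ differs from the default. Let $\Pi_k$ be the product of the $\xi$'s at the first $k$ of these steps, with $\Pi_0=1$. Then

$$\omega(H_{l_k})=\omega(H)(\Pi_{k-1}-\Pi_k),$$

and the other offspring have weight zero. The $\Pi_k$ are orthogonal, have second moments $v^k$, and are conditionally independent of $\omega(H)$. Weights of distinct offspring therefore have nonpositive cross moments. For any set $\mathscr L$ of indices it follows that

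$$E_g\Big\{\sum_{l\in\mathscr L}\omega(H_l)\Big\}^2\le\sum_{l\in\mathscr L}m(H_l). \tag{d}$$

For all but countably many $\phi$ the sequence $l_k$ is infinite. Since $\omega(D_l)=\omega(H)\Pi_k$ for $l_k\le l<l_{k+1}$, we also have $m(D_l)\to0$.

Let $I$ be a nonempty proper subinterval of $[0,1)$, half-open with dyadic endpoints. Call a head *cut* if it meets both $I$ and its complement. There are finitely many cut heads, and at most two of each rank. For a cut head $H$, the set $I\cap D_l$ is eventually empty or equal to $D_l$. Hence $\omega(I\cap H)=\sum_l\omega(I\cap H_l)$ in $L^2$. Iterating from the root and using (d), we obtain

$$\{E_g\omega(I)^2\}^{1/2}\le\sum_{H\text{ cut}}\mu_H^{1/2},\qquad\mu_H=\sum_{l:H_l\subset I}m(H_l). \tag{e}$$

Define $\Lambda$ by spreading mass $2^rm(H)^{\alpha-1}m(H_l)$ uniformly on $H_l$, for every head $H$ of rank $r$ and every $l$. By (b) and (c), its total mass is at most $2B$. For a cut head of rank $r$, the bound $\mu_H\le Bm(H)$ gives

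$$\Lambda(I)\ge2^rm(H)^{\alpha-1}\mu_H\ge2^rB^{1-\alpha}\mu_H^\alpha .$$

Substitution in (e) leaves a geometric series in $r$, so $E_g\omega(I)^2\le C_\varepsilon\Lambda(I)^{1/\alpha}$. The case $I=[0,1)$ follows by halving. This proves (6.1) at dyadic points for $\psi_t=\omega([0,t))$. Extend to all $t$ by continuity in $L^2$, which preserves unbiasedness. □

PROOF OF THEOREM 3.1. By (6.1), the family $\{\psi_t\}$ is continuous in $L^2(P_g)$, and its covering numbers at radius $\delta\le1$ are at most $C_\varepsilon\delta^{-2\alpha}$. Dudley's theorem shows that $Y(t)=\mathbb Y(\psi_t)$ is continuous, with

$$E\|Y\|^2\le C_\varepsilon\quad\text{for all }g. \tag{6.2}$$

Lemma 2.1 gives Assumption W.

To estimate a single $G(t)$, choose the defaults along the digits of $t$ instead. Sum the weights of those offspring of the root that lie to the left of $t$. The series converges almost surely, does not depend on $g$, and is unbiased for $[0,t]$. Both (d) and the first inequality in (b) hold for any choice of defaults. So its second moment is at most $B=1/(1-2\varepsilon)$.

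For the lower bound, a spike moves mass $a$ from the uniform background to the uniform law on a random cell $D$ of depth $d$. Take $i(n)=n$; then (S1) is clear. Condition on the erasure indicators and on which observations come from the spike. Suppose that one of the first $d$ digits is hidden in all of those observations. Flipping the first such digit of $D$ leaves the conditional law of the data unchanged, and changes $G$ by $a$ in norm. Hence the error is at least $a/2$ with conditional probability at least $1/2$, and its conditional mean is at least $a/2$.

A hidden digit exists with probability at least $1-(1-\varepsilon^n)^d$. Large $d$ gives (S2) with $r_n=1$. Taking $a=1$ and $d\to\infty$ gives $R_n\ge1/2$, and the estimator $\hat G_n\equiv1/2$ gives equality. □

EXAMPLE 2. *Rarely reported digits; proof of Theorem 3.2(iii).* Choose $u_i$ with $\Psi(u_i)=2^i$. The hypothesis bounds $\Psi(u)$ by a power of $\log u$ for large $u$. Thus, for $i\ge i_0$,

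$$\log\log u_i\ge ci,\qquad u_i\ge2^{i+1}. \tag{6.3}$$

For these $i$ put $x_i=4^{-i}/u_i$ and $J_i=[x_i,2x_i)$. The intervals are disjoint. Outside them, $\phi$ is observed exactly. If $\phi\in J_i$, we observe $i$. With probability $2^{-i}$ we then also observe the digits of $\phi/x_i-1$, erased as in Example 1 with $\varepsilon=1/4$. Let $\Delta_i$ indicate that $\phi\in J_i$ and the digits are reported.

To verify Assumption W, put $\lambda_i=2^iG(J_i)$. Splitting $g$ at height $u_i$ gives

$$\lambda_i\le2^{-i}+\int_{J_i}\Phi(g),\qquad\text{so that}\quad\sum_i\lambda_i\le1+b .$$

Let $F_X$ be the distribution function of the point mass at $\phi$ when $\phi$ is observed, and of the uniform law on $J_i$ when $\phi\in J_i$. Put $\psi_t=F_X(t)$ outside the intervals, and

$$\psi_t=F_X(t)+2^i\Delta_i(\psi_s^{(i)}-s),\qquad t=x_i(1+s)\in J_i .$$

Here $\psi^{(i)}$ comes from Lemma 6.2, applied to the rescaled conditional density on $J_i$; the term is omitted if $\lambda_i=0$. These functions are unbiased.

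The mean square increments of $F_X$ are bounded by the increments of the continuous distribution function $E_gF_X$. So $\mathbb Y(F_X(\cdot))$ is continuous, with uniformly bounded expected norm. The second term contributes a continuous process $Y_i$ that vanishes outside $J_i$, and $E\|Y_i\|^2\le C\lambda_i$ by (6.2). Hence $\|Y_i\|\to0$ almost surely and $E\sup_i\|Y_i\|\le C$. Lemma 2.1 applies.

For the spikes, let $i=i(n)$ be the least index with $n4^{-i}\le\log\log u_i$. For large $n$, minimality and (6.3) give $4^{-i}\ge ci/n$, and hence $2^{-i}\ge c(\log n/n)^{1/2}$. Taking $u=u_{i-1}$ in (3.2) and using minimality again, we find $r_n(\Psi)\le C2^{-i}$.

Put $d=\lceil\log u_i\rceil$. A spike moves mass $a2^{-i}$ from the background to a random one of $2^d$ equal parts of $J_i$. Its height is $a2^{i+d}u_i\le au_i^3$. It therefore increases $\int\Phi(g)$ by at most

$$(4^{-i}+a2^{-i})\Psi(u_i^4)\le C(2^{-i}+a),$$

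which gives (S1).

The number $N$ of observations from the spike with reported digits has mean $an4^{-i}\le a\log\log u_i$. With probability at least $1/2$ we have $N\le2a\log\log u_i$, and then $4^{-N}\ge1/d$ if $a\le1/3$. In that case one of the first $d$ digits is hidden in all $N$ reports with probability at least $1-e^{-1}$. By the flipping argument of Example 1, the error is at least $a2^{-i-1}$ with probability at least $(1-e^{-1})/4>1/7$. This is (S2). □

EXAMPLE 3. *False alarms; proof of Theorem 3.2(i) and (ii).* For $i\ge2$ put $\tau_i=4^{-i}$, and now choose $u_i>1$ with $\Psi(u_i)=1/\tau_i$. A *site* of generation $i$ consists of a short interval $S$ of length $\tau_i/u_i$, followed immediately by an interval $L$ of length $\tau_i$. Place $2^i$ sites of each generation disjointly in $[0,1)$; their total length is less than one. Note that $|S|\Phi(u_i)=1$.

Let $T$ map each $S$ increasingly and affinely onto its $L$, and fix all other points. Let $Q$ put mass $\nu_i$ uniformly on each short interval of generation $i$, and its remaining mass uniformly outside the short intervals.

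The observation consists of a point $V$ and a mark $R\in(0,1)$. With probability $1/2$, $V$ is drawn from $Q$. Otherwise $V=T\phi$, except that a value $\phi\in S$ is reported unchanged with probability $\tau_i$. This last event is a *true alarm*. The mark has density $q$ at a true alarm and is uniform otherwise. There are two versions:

$$\text{(i)}\ \ q(r)=\tfrac13r^{-2/3},\ \ \nu_i=\tau_i^2;\qquad\qquad\text{(ii)}\ \ q\equiv1,\ \ \nu_i=\tau_i^2/i^2 .$$

In version (ii) the mark is not recorded.

For a site $\sigma$ of generation $i$, put $\lambda_\sigma=G(S)/\tau_i$. Jensen's inequality gives $\int_S\Phi(g)\ge\Phi(\lambda_\sigma u_i)/\Phi(u_i)$. This ratio is at least $\lambda_\sigma$ when $\lambda_\sigma\ge1$. By the doubling condition it is at least $c\lambda_\sigma^\alpha$ otherwise, for some fixed $\alpha$. Hence, on $\mathscr G_\Psi$,

$$\lambda_\sigma\le b,\qquad\sum_\sigma\lambda_\sigma^\alpha\le C. \tag{6.4}$$

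For $t$ in the site $\sigma$, let $S_t=\{x\in S:x\le t<Tx\}$. Then $1\{\phi\le t\}=1\{T\phi\le t\}+1_{S_t}(\phi)$. Given $y\in(0,1]$, put $\kappa=\int_0^yq$. Up to an additive constant,

$$\psi_t=2\cdot1\{TV\le t\}+\frac2{\tau_i\kappa}1\{V\in S_t,\ R\le y\} \tag{6.5}$$

is unbiased for $[0,t]$. Outside the sites only the first term is used.

The first term contributes to $Y(t)=\mathbb Y(\psi_t)$ a continuously time-changed Brownian motion of total variance $4$. The second contributes a continuous process $Y_\sigma$ that vanishes outside the site. Its values are increments of a Brownian motion run for time

$$v_\sigma=\frac{2\lambda_\sigma}{\kappa}+\frac{2\nu_iy}{\tau_i^2\kappa^2}.$$

In version (i) choose $\kappa=y^{1/3}=(\lambda_\sigma/b)^{1/2}$, so that $v_\sigma\le C\lambda_\sigma^{1/2}$; omit the term if $\lambda_\sigma=0$. In version (ii) choose $y=\kappa=1$, so that $v_\sigma=2\lambda_\sigma+2i^{-2}$. In both versions, (6.4) shows that the $v_\sigma$ are bounded and that, for each $x>0$, the series

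$$\sum_\sigma P\{\|Y_\sigma\|>x\}\le2\sum_\sigma\exp\{-x^2/(8v_\sigma)\}$$

is bounded uniformly in $g$. For $x\ge1$ it is therefore at most $Ce^{-cx^2}$. Thus $E\sup_\sigma\|Y_\sigma\|\le C$, and $\sum_\sigma Y_\sigma$ is continuous by the Borel–Cantelli lemma. Lemma 2.1 gives Assumption W.

In version (ii), the functions (6.5) do not depend on $g$. Suppose that $g>0$ and $A^*\psi=0$. Then $\psi=-Q\psi$ almost everywhere outside the short intervals, and consequently on them too. Integrating with respect to $Q$ gives $\psi=0$. So $A$ has dense range, and the kernel is saturated.

For the spikes, put $d_i=1$ in version (i) and $d_i=\log i$ in version (ii). Let $i=i(n)\ge4$ be least with $n\tau_i^2d_i\le i$. Then $i\asymp\log n$, and $\tau_i$ has the order asserted in the theorem. A spike adds $au_i1_S-a1_L$ to the density at a random site $\sigma$ of generation $i$. For $a\le1/2$, convexity gives $\Phi(1+au_i)\le\Phi(2)+a\Phi(u_i)$. So $\int\Phi(g)$ increases by at most $\tau_i\Phi(2)+a$, and (S1) holds.

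Let $p_\sigma$ and $p_0$ be the densities of one observation with and without this spike. They agree outside the site, and $p_\sigma\le p_0$ over $L$. Over $S$,

$$p_0\ge\frac{\nu_i}{2|S|},\qquad p_\sigma-p_0=\frac{a\tau_i^2q(r)}{2|S|}.$$

Using $p_0\log(p_\sigma/p_0)\le p_\sigma-p_0$ over $S$, we obtain

$$\int p_\sigma\log\frac{p_\sigma}{p_0}\le\frac{a\tau_i^2}2\Big\{1+\int_0^1q\log\Big(1+\frac{\tau_i^2q}{\nu_i}\Big)\Big\}\le Ca\tau_i^2d_i .$$

The mutual information between $\sigma$ and the sample is thus at most $Cai$, while there are $2^i$ sites. For small $a$, Fano's inequality shows that every guess of $\sigma$ is wrong with probability at least $1/2$. Different sites give distribution functions at distance $a\tau_i$, so (S2) follows. □

EXAMPLE 4. *Assumption I without convexity.* This example, in the manner of Robins and Ritov (1997), justifies Remark 3.2. Partition $[0,1)$, up to a null set, into intervals indexed by integers $s$, with the even ones filling $[0,1/2)$. Identify $\phi$ with its index $s$ and its relative position $y$ in that interval. We observe $X=(y,s+\zeta)$, where $\zeta$ is an independent fair coin with values $0$ and $1$.

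For an integer-valued measurable function $\sigma$, let $g_\sigma$ make $y$ uniform and give $s$ conditional probabilities $q_s\propto4^{-|s-\sigma(y)|}$. Let $\mathscr G$ consist of all densities with $\operatorname{ess\,sup}|\log(g/g_\sigma)|<\log2$ for some $\sigma$. These densities are positive, and all bounded score directions are available at each of them.

Given $y$, the observation identifies a pair of adjacent integers. Write $j$ for the one nearer to $\sigma(y)$ and $j'$ for the other. Every integer occurs at least once as $j$ and at most once as $j'$. So at $g_\sigma$ the triangle inequality gives

$$E[(A\beta)^2\mid y]=\frac25\sum_{\text{pairs}}q_j\Big(\beta_j+\frac{\beta_{j'}}4\Big)^2\ge\frac1{10}\sum_sq_s\beta_s^2 .$$

Passing from $g_\sigma$ to $g$, with $\beta g$ held fixed, changes each of $\|\beta\|^2$ and $\|A\beta\|^2$ by a factor of at most two. Hence $\|(A^*A)^{-1}\|\le40$ throughout $\mathscr G$. The hypotheses of Theorems 4.1 and 4.2 of BHHW, with the real parameter known, hold at every point.

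Now let $\sigma$ be constant on $N$ equal intervals, with independent values uniform either on $\{2,4,\ldots,2N\}$ or on $\{1,3,\ldots,2N-1\}$. Then $G(1/2)$ is $17/25$ under the first prior and $8/25$ under the second. The two laws of $\sigma(y)+\zeta$ are at total variation distance $1/(2N)$. As $N\to\infty$, the $n$ observed values of $y$ fall in distinct intervals with probability tending to one. The two laws of the sample therefore merge in total variation, and $R_n\ge9/50$ for every $n$.
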